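# Is Gaussian Noise the Worst Case for Sampling an Ornstein-Uhlenbeck Process through a Queue? A Sufficient Condition and a Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ornee and Sun found the optimal policy for sampling a Gaussian Ornstein-Uhlenbeck (OU) process through a queue. In this paper, we ask whether their optimal error remains achievable when the Brownian noise is replaced by a Lévy noise of the same variance. Such a change is invisible to age-based sampling, but it alters the signal-aware problem. We prove that Brownian noise is the worst case among all noises whose Lévy density is a convex function of the squared jump size. This class contains the symmetric Merton, double-exponential, variance gamma, normal inverse Gaussian, and tempered stable models. Every non-Gaussian member has a strictly smaller optimal mean-squared error, with the same estimator and a sampler adapted to the noise. The result holds for (i) all i.i.d. service times with a positive finite mean and (ii) any sampling rate constraint. The comparison extends to concave increasing functions of the squared error, and among the losses $|x|^p$ it holds exactly for $0<p\le2$. We also show that symmetry of the noise is not sufficient: jumps of size $\pm1$ can be strictly worse than Brownian noise.

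## I. Introduction

A remote monitor knows the state of a system only through samples that have spent some time in a network. Their staleness is measured by the *age of information* $\Delta_t$, the time elapsed since the newest delivered sample was taken [1]. When sampling times ignore the signal, the mean-squared estimation error of a linear first-order signal is a function of the age [2], [3]. A sampler that watches the signal can do better. The exact improvement was found for the Wiener process by Sun, Polyanskiy, and Uysal [2], and for the Gaussian OU process by Ornee and Sun [3].

These two kinds of results depend on the signal model in different ways. Consider
$$dX_t=\theta(\mu-X_t)\,dt+dL_t,\tag{1}$$
where $\theta>0$ and $L$ is a zero-mean Lévy process with $\mathbb E[L_1^2]=\sigma^2>0$. The model of [3] is $L=\sigma W$, where $W$ is a Wiener process. Other choices describe signals with sudden changes. Their stationary versions all have the same autocorrelation, and age-optimal sampling has the same error for all of them. In contrast, the signal-aware solution of [3] uses the differential equation of the Gaussian process.

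It is then natural to ask whether the error computed in [3] is also a guarantee for non-Gaussian signals. Jumps have two opposite effects. They concentrate the variation of the signal in isolated events, to which the sampler can react. They also make the error overshoot the sampling threshold, and they may occur while the server is busy. The contributions of this paper are as follows:

- If the Lévy density is convex in the squared jump size, the optimal mean-squared error is at most the Gaussian value of [3], with equality only for Brownian noise (Theorem 1). Within this class, the benefit of signal-aware over age-optimal sampling is therefore smallest for the Gaussian signal.
- For the same class, the comparison holds for every loss that is a concave nondecreasing function of the squared error. It fails for $|x|^p$ when $p>2$ (Theorem 2).
- Some condition beyond symmetry is needed. We give a symmetric noise and a queue for which the optimal mean-squared error exceeds the Gaussian value (Theorem 3).

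We do not solve the non-Gaussian stopping problem. Instead, we show that its value function and the error density of the *Gaussian* threshold sampler are both convex in $x^2$. This shared property allows us to compare the two problems.

### A. Related Work

Event-triggered sampling of Gaussian first-order systems without delay was studied in [4], [5]. Guo and Kostina [6] found the jointly optimal sampler and estimator for a class of Markov processes with continuous paths, also without delay. In discrete time, threshold policies are optimal under symmetry and unimodality assumptions, e.g., [7], [8]. These works, like [2], [3], optimize the sampler for a given noise law. We compare the optimal errors of different laws.

In rate-distortion theory, the Gaussian source is the hardest one of a given variance, e.g., [9]. That result concerns a constraint on bits, whereas our samples are real numbers and only their timing is constrained. Asymptotically optimal discretization of jump processes was studied in [10]. The effect of increased volatility or jump intensity on optimal stopping was studied in [11], whereas we hold the total variance fixed. We are not aware of an earlier least favorable noise theorem for sampling through a queue.

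Three of our tools are classical: the description of projections of rotation-invariant laws [12], [13], interpolation between two processes (see, e.g., [14]), and the use of occupation measures in optimal stopping [15]. The verification step in Lemma 4 adapts the free boundary argument of [3].

## II. Model and Formulation

### A. System Model

The signal follows (1). Let $\sigma_0^2$ be the variance rate of the Brownian part of $L$ and let $\nu$ be its Lévy measure, so that $\sigma_0^2+\int z^2\nu(dz)=\sigma^2$. We write $L\in\mathcal L_\sigma$ if
$$\nu(dz)=g(z^2)\,dz\quad\text{for a convex function } g:(0,\infty)\to[0,\infty).\tag{2}$$
Such a $g$ is nonincreasing, because $\nu$ has a finite second moment. The class $\mathcal L_\sigma$ contains:

- Brownian noise, for which $g=0$.
- Noises whose Lévy density is a mixture of centered Gaussian densities, such as the symmetric Merton and normal inverse Gaussian models.
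- Noises whose Lévy density is a convex decreasing function of $|z|$, such as the symmetric double-exponential, variance gamma, and tempered stable models.

See [16] for these models.

Sample $i$ is taken at time $S_i$, with $S_0=0$, and is delivered with its time stamp at $D_i=S_i+Y_i$. The service times $Y_i$ are i.i.d. copies of $Y\ge0$, independent of the signal, with $0<\mathbb E[Y]<\infty$. Deliveries are acknowledged at once.

### B. Sampling Policies

As in [3, Sec. IV-B], we consider policies that sample only when the server is idle. Thus $S_{i+1}\ge D_i$ is an integrable stopping time for the right-continuous filtration of $X$, enlarged by $Y_0,\dots,Y_i$ and by private randomness. These service times are known by time $D_i$, so the policy is causal. The set of such policies is $\Pi$. A policy may depend on the law of $L$.

### C. Estimator

We keep the estimator of [3], which extrapolates the latest sample and draws no inference from silence:
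$$\hat X_t=\mu+(X_{S_i}-\mu)e^{-\theta(t-S_i)},\qquad t\in[D_i,D_{i+1}).\tag{3}$$
On this interval, the error is a copy, started at time $S_i$, of the process
$$O_t=\int_0^te^{-\theta(t-s)}dL_s,\qquad w_t:=\mathbb E[O_t^2]=\frac{\sigma^2}{2\theta}(1-e^{-2\theta t}).\tag{4}$$
Its transition operator is $P_th(x)=\mathbb E[h(xe^{-\theta t}+O_t)]$. An index $W$, as in $O_t^W$ and $P_t^W$, refers to the noise $\sigma W$. We write $\langle\eta,h\rangle=\int h\,d\eta$.

### D. Problem Formulation

For a continuous loss $\ell\ge0$ and a maximum sampling rate $f_{\max}\in(0,\infty]$, define
$$
\begin{aligned}
J_{\rm opt}(L)=\inf_{\pi\in\Pi}\ &\limsup_{n\to\infty}\frac{\mathbb E\big[\int_{D_0}^{D_n}\ell(X_t-\hat X_t)\,dt\big]}{\mathbb E[D_n-D_0]}\\
\text{s.t. }&\liminf_{n\to\infty}\frac{\mathbb E[S_n]}{n}\ge\frac1{f_{\max}}.
\end{aligned}\tag{5}
$$
This is the form of the long-run average used in the analysis of [3]. For $\ell(x)=x^2$, we denote the optimal value by $\mathsf{mse}_{\rm opt}(L)$.

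## III. Main Results

### A. Mean-squared Error

We first recall the Gaussian solution [3, Theorems 1–2, Lemmas 1, 2, 5]. For $L=\sigma W$, a threshold policy
$$S_{i+1}=\inf\{t\ge D_i:|X_t-\hat X_t|\ge v\}\tag{6}$$
is optimal. Its mean inter-sampling time is
$$T(v)=\mathbb E[Y]+\mathbb E\big[(R(v)-R(O^W_Y))_+\big],\qquad R(x)=\frac2{\sigma^2}\int_0^{|x|}\!\!\int_0^ye^{\theta(y^2-z^2)/\sigma^2}dz\,dy,$$
and the optimal error can be written as
$$\mathsf{mse}_{\rm opt}(W)=\min_{v:\,T(v)\ge1/f_{\max}}\frac1{2\theta}\left\{\sigma^2-\frac{\mathbb E[e^{-2\theta Y}]\;\mathbb E[\max\{v^2,(O^W_Y)^2\}]}{T(v)}\right\}.\tag{7}$$
The minimum is attained at some $v>0$. Lemmas 1 and 4 below confirm that this value is unchanged by the randomized and non-regenerative policies in $\Pi$.

Let $\mathsf{mse}_Y=\mathbb E[w_Y]$ be the error caused by the service time alone.

**Theorem 1** (Least Favorable Noise). *If $\theta>0$, $0<\mathbb E[Y]<\infty$, $0<f_{\max}\le\infty$, and $L\in\mathcal L_\sigma$, then*
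$$\mathsf{mse}_Y\le\mathsf{mse}_{\rm opt}(L)\le\mathsf{mse}_{\rm opt}(W).\tag{8}$$
*The upper bound is attained if and only if $L$ has no jumps. The lower bound is the infimum of $\mathsf{mse}_{\rm opt}(L)$ over $\mathcal L_\sigma$.*

The proof is given in Section IV. Thus (7), which was derived for a single process, is the exact worst-case value over $\mathcal L_\sigma$. No moment of the jumps beyond the second is required.

### B. General Loss Functions

Consider losses of the form
$$\ell(x)=\varphi(x^2),\qquad\varphi:[0,\infty)\to[0,\infty)\text{ continuous, concave, and nondecreasing}.\tag{9}$$
Examples are $|x|^p$ with $0<p\le2$, the Huber loss, $\log(1+x^2)$, and $\min\{x^2,1\}$.

**Theorem 2** (General Losses). *Let $\theta>0$, $0<\mathbb E[Y]<\infty$, and $0<f_{\max}\le\infty$.*

*(i) If $\ell$ satisfies (9), then $J_{\rm opt}(L)\le J_{\rm opt}(W)$ for all $L\in\mathcal L_\sigma$.*

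*(ii) If $\ell(x)=|x|^p$ with $p>2$, then $J_{\rm opt}(W)<\infty$ but $\sup_{L\in\mathcal L_\sigma}J_{\rm opt}(L)=\infty$.*

Hence the mean-squared error is the largest power loss for which Brownian noise is least favorable in $\mathcal L_\sigma$.

### C. Symmetry Is Not Sufficient

**Theorem 3** (Counterexample). *Let $L$ be the compound Poisson process of rate $1$ with equally likely jumps $\pm1$, so that $\sigma=1$. If $Y\equiv1/10$, $f_{\max}=1/2$, and $0<\theta\le10^{-5}$, then*
$$\mathsf{mse}_{\rm opt}(L)>\mathsf{mse}_{\rm opt}(W).$$

*Proof.* See Appendix E. ∎

The gap that we prove is small. The parameters were chosen so that the proof can be checked by hand.

### D. Special Case: No Mean Reversion

For $\theta=0$, the Gaussian benchmark is the Wiener sampling problem of [2].

**Corollary 1.** *Theorem 2(i) also holds for $\theta=0$, provided that $\mathbb E[Y^2]<\infty$.*

### E. Discussions of the Results

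If a policy is independent of the signal, (4) shows that its mean-squared error at time $t\ge D_0$, given all sampling and delivery times, is $w_{\Delta_t}$. The optimal signal-agnostic error $\mathsf{mse}_{\text{age-opt}}$ is therefore the same for all noises of variance $\sigma^2$. By Theorem 1, every non-Gaussian $L\in\mathcal L_\sigma$ satisfies
$$\mathsf{mse}_{\text{age-opt}}-\mathsf{mse}_{\rm opt}(L)>\mathsf{mse}_{\text{age-opt}}-\mathsf{mse}_{\rm opt}(W).$$

The estimator (3) does not depend on the noise law, but the sampler may have to be retuned. For example, let $\nu(dz)$ be proportional to $e^{-|z|}dz$. Under (6), any jump of magnitude at least $2v$ ends the wait, so the mean waiting time is $O(e^{2v})$. The Gaussian mean $T(v)$ grows faster than any exponential. Hence, for small $f_{\max}$, the threshold designed for Brownian noise violates the rate constraint under this noise.

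## IV. Proof of the Main Results

The proof has four steps. (i) We reduce (5) to a stopping problem for one sample. (ii) We compare $P_t$ and $P_t^W$ on functions and measures that are convex in $x^2$. (iii) We show that the occupation measure of the Gaussian threshold sampler is such a measure. (iv) We integrate the Bellman inequality of the non-Gaussian problem against this measure.

### A. Reduction to a Per-sample Problem

Let $Y$ be independent of $O$. Call $\tau$ *admissible* if $\tau\ge Y$, $\mathbb E[\tau]<\infty$, and $\tau$ is a stopping time for the filtration of $O$ enlarged by $Y$ and by independent randomness. For $T\ge\mathbb E[Y]$, define
$$\bar\ell_L(x)=\mathbb E[P_Y\ell(x)],\qquad C_L(T)=\inf_{\tau\text{ admissible},\ \mathbb E[\tau]=T}\mathbb E\left[\int_0^\tau\bar\ell_L(O_t)\,dt\right].$$

**Lemma 1.** *For any noise $L$ in (1) with $\sup_t\mathbb E[\ell(O_t)]<\infty$, the function $C_L$ is finite and convex, and*
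$$J_{\rm opt}(L)=\inf_{T\ge T_0}\frac{C_L(T)}T,\qquad T_0=\max\{\mathbb E[Y],1/f_{\max}\}.\tag{10}$$

*Proof.* See Appendix A. ∎

The hypothesis holds for every loss in (9), since such a loss grows at most quadratically. For $\ell(x)=x^2$ and any noise,
$$\bar\ell_L(x)=\mathsf{mse}_Y+\mathbb E[e^{-2\theta Y}]\,x^2.\tag{11}$$

### B. Convexity in the Squared Error

Let $\mathcal C$ be the cone of continuous even functions $h$ for which $s\mapsto h(\sqrt s)$ is convex and nonincreasing. It contains the constants and is closed under pointwise maxima. Condition (9) gives $-\ell\in\mathcal C$.

Put $e_a(x)=(a-x^2)_+$ for $a>0$. Integrating a second derivative twice gives two representations. Every nonnegative, convex, nonincreasing $g$ on $(0,\infty)$ satisfies
$$g(x^2)=c+\int e_a(x)\,\kappa(da),\qquad x\ne0,\tag{12}$$
and every $h\in\mathcal C$ satisfies
$$h(x)=h(0)-bx^2-\int\big(a-e_a(x)\big)\,\kappa(da).\tag{13}$$
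Here $b,c\ge0$, and $\kappa$ is a positive measure on $(0,\infty)$.

Let $\mathcal M$ be the set of first-coordinate marginals of finite rotation-invariant measures on $\mathbb R^5$. It contains the centered Gaussian laws, and it is closed under convolution, scaling, and mixtures of finite mass. The next lemma explains the choice of dimension five.

**Lemma 2.** *The following assertions hold:*

*(a) $\mathcal M$ is the set of finite measures $c\,\delta_0+g(x^2)dx$, where $c\ge0$ and $g\ge0$ is convex and nonincreasing.*

*(b) If $Z$ has finite variance and its law is in $\mathcal M$, then $\mathbb E[h(\cdot+Z)]\in\mathcal C$ for all $h\in\mathcal C$.*

*(c) If $L\in\mathcal L_\sigma$ and $t>0$, then the law of $L_t$ is in $\mathcal M$, and $O_t$ has the law of $L'_1$ for some $L'\in\mathcal L_{\sqrt{w_t}}$. Consequently, $P_t\mathcal C\subset\mathcal C$, and $-\bar\ell_L\in\mathcal C$ under (9).*

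*Proof.* See Appendix B. ∎

**Lemma 3.** *Let $L\in\mathcal L_\sigma$, $h\in\mathcal C$, and let $\eta\in\mathcal M$ have a finite second moment. Then*
$$\langle\eta,P_th\rangle\ge\langle\eta,P_t^Wh\rangle,\qquad t\ge0.\tag{14}$$
*The inequality is strict if $h=e_a$, $t>0$, $\eta\ne0$, and $\nu\ne0$.*

*Proof.* See Appendix C. ∎

By Tonelli's theorem, (14) also holds for $h=c+\int e_a\,\kappa(da)$, even when this function is infinite at $0$.

Let $\rho_L$ be the law of $O_Y$, and let $n_L(A)=\mathbb E[\int_0^Y\mathbf 1_A(O_t)dt]$ be the occupation measure during service. Both belong to $\mathcal M$. Taking $\eta=\delta_0$ in (14) and integrating over $t$ gives, for the same functions $h$,
$$\langle\rho_L,h\rangle\ge\langle\rho_W,h\rangle,\qquad\langle n_L,h\rangle\ge\langle n_W,h\rangle.\tag{15}$$

### C. Occupation Measure of the Gaussian Sampler

For $v>0$, define
$$\tau_v=\inf\{t\ge Y:|O_t^W|\ge v\},\qquad m_v(A)=\mathbb E\left[\int_Y^{\tau_v}\mathbf 1_A(O_t^W)\,dt\right].$$

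**Lemma 4.** *Let $F(y)=\rho_W([-y,y])$. The measure $m_v$ is supported on $[-v,v]$, where it has density*
$$m_v(x)=\frac1{\sigma^2}\int_{|x|}^ve^{\theta(y^2-x^2)/\sigma^2}F(y)\,dy.\tag{16}$$
*It belongs to $\mathcal M$. The mean $T(v)=\mathbb E[\tau_v]$ takes every value in $(\mathbb E[Y],\infty)$. For each loss in (9),*
$$C_W(T(v))=\langle n_W+m_v,\bar\ell_W\rangle.\tag{17}$$

*Proof.* See Appendix D. ∎

### D. Comparison of the Per-sample Problems

**Theorem 4.** *If $L\in\mathcal L_\sigma$ and $\ell$ satisfies (9), then $C_L(T)\le C_W(T)$ for all $T\ge\mathbb E[Y]$. The inequality is strict if $\ell(x)=x^2$, $\nu\ne0$, and $T>\mathbb E[Y]$.*

*Proof.* Applying (14) to $-\ell$ and averaging over $Y$, we get
$$\langle\eta,\bar\ell_L\rangle\le\langle\eta,\bar\ell_W\rangle\tag{18}$$
for each $\eta\in\mathcal M$ with a finite second moment. If $T=\mathbb E[Y]$, the only admissible time with mean $T$ is $Y$. Then (15) and (18) give
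$$C_L(T)=\langle n_L,\bar\ell_L\rangle\le\langle n_W,\bar\ell_L\rangle\le C_W(T).$$

Now let $T>\mathbb E[Y]$, and choose $v>0$ with $T(v)=T$. Let $\beta$ be a subgradient of $C_L$ at $T$, and put $q=\beta-\bar\ell_L\in\mathcal C$. Every admissible $\tau$ satisfies
$$\mathbb E\left[\int_0^\tau q(O_t)\,dt\right]\le\beta\,\mathbb E[\tau]-C_L(\mathbb E[\tau])\le\beta T-C_L(T).\tag{19}$$

*Step 1: The non-Gaussian value function.* For $\delta>0$, define
$$r_\delta=\int_0^\delta P_sq\,ds,\qquad H_{\delta,0}=0,\qquad H_{\delta,n+1}=\max\{0,\ r_\delta+P_\delta H_{\delta,n}\}.$$
By backward induction, $H_{\delta,n}(x)$ is the maximum expected integral of $q$ along the error process started at $x$, over stopping times with values in $\{0,\delta,\dots,n\delta\}$. By Lemma 2, $H_{\delta,n}\in\mathcal C$.

The functions $H_k=H_{2^{-k},4^k}$ increase to a limit $H\ge0$, which is the supremum over all these dyadic grids and finite horizons. One permitted rule is to wait for a time $\delta=2^{-j}$ and then use the optimal rule for $H_k$. Letting $k\to\infty$ gives
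$$H\ge r_\delta+P_\delta H,\qquad\delta=2^{-j},\ j\ge0.\tag{20}$$
Using the optimal rule for $H_k$ from time $Y$ in (19), and again letting $k\to\infty$, gives
$$\langle n_L,q\rangle+\langle\rho_L,H\rangle\le\beta T-C_L(T).\tag{21}$$

In particular, $\langle\rho_L,H\rangle<\infty$. Since $\rho_L$ charges every neighborhood of $0$ and $H$ is nonincreasing in $|x|$, the function $H$ is finite away from $0$. Exchanging two suprema shows that $H(0)=\lim_{x\to0}H(x)$. Thus (12) gives, for all $x$,
$$H(x)=c+\int e_a(x)\,\kappa(da).\tag{22}$$
Hence (14) and (15) apply to $H$, and $\langle\rho_W,H\rangle<\infty$.

Because $\mathbb P(Y>0)>0$, the measure $\rho_W$ dominates a positive multiple of Lebesgue measure on $[-v,v]$. The density (16) is bounded, so $\langle m_v,H\rangle<\infty$ as well.

*Step 2: Integration against the Gaussian occupation measure.* Since $m_v\in\mathcal M$, (20) and (14) yield
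$$\langle m_v,r_\delta\rangle\le\langle m_v,H\rangle-\langle m_v,P_\delta H\rangle\le\langle m_v,H\rangle-\langle m_v,P^W_\delta H\rangle.$$
By the Markov property and $H\ge0$, the right-hand side equals
$$\mathbb E\left[\int_Y^{\tau_v}H(O_t^W)dt-\int_{Y+\delta}^{\tau_v+\delta}H(O_t^W)dt\right]\le\mathbb E\left[\int_Y^{Y+\delta}H(O_t^W)dt\right]\le\delta\langle\rho_W,H\rangle.$$
The last inequality holds because $O^W_t$ is centered Gaussian with increasing variance and $H$ is nonincreasing in $|x|$. As $\delta\to0$, we have $r_\delta/\delta\to q$ boundedly on $[-v,v]$. Therefore
$$\langle m_v,q\rangle\le\langle\rho_W,H\rangle.\tag{23}$$

*Step 3: The comparison.* The measure $n_W+m_v$ belongs to $\mathcal M$ and has mass $T$. Hence
$$
\begin{aligned}
\beta T-C_L(T)&\overset{(a)}\ge\langle n_W,q\rangle+\langle\rho_W,H\rangle\\
&\overset{(b)}\ge\beta T-\langle n_W+m_v,\bar\ell_L\rangle\\
&\overset{(c)}\ge\beta T-C_W(T),
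\end{aligned}
$$
where (a) follows from (21) and (15), (b) from (23), and (c) from (18) and (17).

*Step 4: Strictness.* Let $\ell(x)=x^2$ and $\nu\ne0$. If $\kappa\ne0$ in (22), the strict part of Lemma 3 gives $\langle\rho_L,H\rangle>\langle\rho_W,H\rangle$, so (a) is strict.

If $\kappa=0$, then $H$ is constant, and (20) gives $r_\delta\le0$. Hence $q\le0$. By (11), $q(x)<0$ for $x\ne0$. Thus $\langle m_v,q\rangle<0\le\langle\rho_W,H\rangle$, so (b) is strict. ∎

### E. Proofs of Theorems 1–2 and Corollary 1

Lemma 1 and Theorem 4 give Theorem 2(i) and the upper bound in (8). The minimum in (7) is attained at some $v>0$, for which $T(v)>\mathbb E[Y]$. The upper bound is therefore strict when $\nu\ne0$. The lower bound follows from (10) and (11).

For the remaining assertions, let $L^\lambda\in\mathcal L_\sigma$ be compound Poisson with rate $\lambda$ and $\mathcal N(0,\sigma^2/\lambda)$ jumps. Let $\tau$ be the larger of $Y$ and the first jump time. Then $\mathbb E[\tau]\ge1/\lambda$ and $\int_0^\tau O_t^2dt=\int_0^YO_t^2dt$. For $\lambda\le f_{\max}$, (10) and (11) give
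$$\mathsf{mse}_{\rm opt}(L^\lambda)\le\mathsf{mse}_Y+\lambda\,\frac{\sigma^2}{2\theta}\,\mathbb E[Y].$$
Letting $\lambda\to0$ completes the proof of Theorem 1.

Next, let $\ell(x)=|x|^p$ with $p>2$. Under both $L^\lambda$ and $\sigma W$, all moments of $O_t$ are bounded in $t$. Thus Lemma 1 applies and $J_{\rm opt}(W)<\infty$. The function $\bar\ell_{L^\lambda}$ is even and convex, so it is minimized at $0$. Keeping only the event of exactly one jump in $[0,Y]$, we get
$$J_{\rm opt}(L^\lambda)\ge\mathbb E|O_Y|^p\ge\lambda^{1-p/2}\sigma^p\,\mathbb E|W_1|^p\;\mathbb E\big[Ye^{-(\lambda+p\theta)Y}\big].$$
This tends to infinity as $\lambda\to0$, which proves Theorem 2(ii).

Finally, the proof of Theorem 2(i) uses $\theta>0$ only for the finiteness of $C_L$, of $\mathbb E[\int_0^Y\ell(O_t)dt]$, and of the second moment of $n_L$, together with their Brownian counterparts. When $\theta=0$, we have $w_t=\sigma^2t$, and these quantities are finite if $\mathbb E[Y^2]<\infty$. This proves Corollary 1. ∎

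## V. Conclusion

We have shown that the optimal error of the Gaussian OU process is the exact worst-case error over all noises of the same variance whose Lévy density is convex in the squared jump size. This holds for every service time distribution with a positive finite mean and every sampling rate constraint. It does not hold over all symmetric noises. We do not know whether a symmetric unimodal Lévy density is sufficient, or whether the Gaussian bound holds for all Lévy noises once the estimator is also adapted to the noise.

## Appendix A: Proof of Lemma 1

The choice $\tau=Y+T-\mathbb E[Y]$ shows that $C_L(T)$ is finite. Selecting between two admissible times by an independent coin shows that $C_L$ is convex.

Fix a policy. Let $O^i$ be the process (4) driven by the increments of $L$ after $S_i$. By the strong Markov property, $(O^i,Y_i)$ has the law of $(O,Y)$ and is independent of the information that determines $S_i$. Hence $\tau_i=S_{i+1}-S_i$ is admissible for $(O^i,Y_i)$. Moreover, $Y_{i+1}$ is independent of $(O^i,\tau_i)$.

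The integrals of $\ell(O^i_t)$ over $[0,Y_i]$ and $[0,Y_{i+1}]$ have the same finite mean. Therefore
$$
\begin{aligned}
\mathbb E\left[\int_{D_i}^{D_{i+1}}\ell(X_t-\hat X_t)dt\right]
&=\mathbb E\left[\int_{Y_i}^{\tau_i+Y_{i+1}}\ell(O^i_t)dt\right]
=\mathbb E\left[\int_{Y_{i+1}}^{\tau_i+Y_{i+1}}\ell(O^i_t)dt\right]\\
&=\int_0^\infty\mathbb E\big[\mathbf 1_{\{t<\tau_i\}}\ell(O^i_{t+Y_{i+1}})\big]dt
=\mathbb E\left[\int_0^{\tau_i}\bar\ell_L(O^i_t)dt\right].
\end{aligned}
$$

Put $T_n=\mathbb E[S_n]/n=\mathbb E[D_n-D_0]/n$. By convexity, the ratio in (5) is at least $C_L(T_n)/T_n$. For a feasible policy, $T_n\ge\mathbb E[Y]$ and $\liminf T_n\ge T_0$. If $T_0>\mathbb E[Y]$, then $C_L$ is continuous at $T_0$; otherwise $T_n\ge T_0$ for all $n$. In both cases we obtain "$\ge$" in (10).

Conversely, an admissible rule with mean $T\ge T_0$ can be repeated independently for every sample. This gives a feasible policy and proves "$\le$". ∎

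## Appendix B: Proof of Lemma 2

Part (a): The first coordinate of a uniform point on the sphere of radius $\sqrt a$ in $\mathbb R^d$ has density proportional to $(a-x^2)_+^{(d-3)/2}$. For $d=5$, this is $e_a$. A finite rotation-invariant measure is an atom at the origin plus a mixture of uniform laws on spheres. The claim now follows from (12), whose constant term vanishes for an integrable density.

Part (b): The function $\mathbb E[e_a(\cdot+Z)]$ is continuous, and it is the density of a convolution of two members of $\mathcal M$. By (a), it belongs to $\mathcal C$. The claim is clear for constants and for $-x^2$. For general $h$, integrate (13). Finiteness and continuity follow from the bound $|h(x)|\le\text{const}\cdot(1+x^2)$.

Part (c): By (2) and (12), $\nu$ is a mixture of the measures $e_a(z)dz$. It is therefore the first marginal of a rotation-invariant measure on $\mathbb R^5\setminus\{0\}$ with second moment $5\int z^2\nu(dz)<\infty$. This is a Lévy measure. After adding a five-dimensional Brownian part, we see that $L$ has the law of one coordinate of a rotation-invariant Lévy process. Hence the law of $L_t$ is in $\mathcal M$.

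The variable $O_t$ is symmetric and infinitely divisible, with variance $w_t$ and Lévy density
$$\int_0^te^{\theta s}g(e^{2\theta s}z^2)\,ds.$$
This density is convex in $z^2$, which gives $L'$. The last assertions follow from (b), the invariance of $\mathcal C$ under scaling, and averaging over $Y$. ∎

## Appendix C: Proof of Lemma 3

We may assume that $t>0$ and that $\eta$ is a probability measure. Equality holds in (14) for constants and for $x^2$. By (13) and Tonelli's theorem, it suffices to take $h=e_a$.

Let $\xi$ have law $\eta$. Let $L'$ be as in Lemma 2(c), with Lévy measure $\nu'$ and $\mathbb E[e^{iuL'_s}]=e^{-s\psi(u)}$. Take $\xi$, $L'$, and $W$ independent, and define
$$k_s(x)=\mathbb E\big[e_a\big(x+e^{-\theta t}\xi+L'_s+\sqrt{w_t}\,W_{1-s}\big)\big],\qquad0\le s\le1.$$
Then $s\mapsto k_s(0)$ is continuous, $k_0(0)=\langle\eta,P_t^We_a\rangle$, and $k_1(0)=\langle\eta,P_te_a\rangle$. By Lemma 2, $k_s\in\mathcal C$.

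The Fourier transform of $k_s$ is a bounded function, independent of $s$, multiplied by $\exp\{-s\psi(u)-(1-s)w_tu^2/2\}$. Because $L'_1$ has variance $w_t$,
$$\frac{w_tu^2}2-\psi(u)=\int\Big(\cos uz-1+\frac{u^2z^2}2\Big)\nu'(dz).$$
The integrand lies between $0$ and $u^2z^2/2$. For $s<1$, the Gaussian factor thus allows us to differentiate the inversion formula and apply Fubini's theorem. This gives
$$\frac d{ds}k_s(0)=\int\Big(k_s(z)-k_s(0)-\frac{z^2}2k_s''(0)\Big)\nu'(dz).\tag{24}$$
The number $k_s''(0)/2$ is the right derivative at $0$ of the convex function $y\mapsto k_s(\sqrt y)$. A convex function lies above its tangent, so the integrand in (24) is nonnegative. This proves (14).

Suppose that the integrand vanishes at some $z\ne0$. By convexity, $k_s$ then agrees with a polynomial on $[-|z|,|z|]$. For $s<1$, the function $k_s$ is a Gaussian convolution and hence real analytic, so it is a polynomial everywhere. This is impossible, since $k_s$ is positive and integrable. Hence (24) is strictly positive whenever $\nu\ne0$. ∎

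## Appendix D: Proof of Lemma 4

Put $\alpha=\theta/\sigma^2$, and let $\mathcal Gu=\frac{\sigma^2}2u''-\theta xu'$ be the generator of $O^W$. For a continuous even function $f$, define
$$u_f(x)=\frac2{\sigma^2}\int_{|x|}^ve^{\alpha y^2}\int_0^ye^{-\alpha z^2}f(z)\,dz\,dy,\qquad|x|\le v,\tag{25}$$
and $u_f=0$ elsewhere. Then $\mathcal Gu_f=-f$ on $(-v,v)$, and Dynkin's formula gives $\langle m_v,f\rangle=\langle\rho_W,u_f\rangle$. Since $m_v$ is symmetric, exchanging the order of integration gives (16). The mass of (16) is continuous in $v$ and increases from $0$ to $\infty$. This proves the assertion about $T(v)$.

Differentiating (16) yields
$$-\sigma^2\frac{m_v'(x)}x=2\theta\,m_v(x)+\frac{F(x)}x,\qquad0<x<v.\tag{26}$$
In particular, $m_v$ is nonincreasing in $|x|$. Since $\rho_W$ is a mixture of centered Gaussian laws, possibly including $\delta_0$, the function $F$ is concave on $[0,\infty)$ with $F(0)\ge0$. Hence $F(x)/x$ is nonincreasing.

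By (26), the derivative of $s\mapsto m_v(\sqrt s)$ is nonpositive and nondecreasing on $(0,v^2)$. This function is continuous at $v^2$ and vanishes afterwards, so it is convex on $(0,\infty)$. By Lemma 2(a), $m_v\in\mathcal M$.

It remains to prove (17). Set
$$\beta_v=\frac{\int_0^ve^{-\alpha z^2}\bar\ell_W(z)\,dz}{\int_0^ve^{-\alpha z^2}dz},\qquad f=\beta_v-\bar\ell_W.$$
The function $f$ is nonincreasing in $|x|$. Thus the inner integral in (25) is nonnegative and vanishes at $y=v$, and $f\le0$ outside $(-v,v)$. It follows that $u_f\ge0$ is continuously differentiable on $\mathbb R$, has a bounded piecewise continuous second derivative, and satisfies $\mathcal Gu_f\le-f$ away from $\pm v$.

For every admissible $\tau$, Itô's formula now gives
$$\mathbb E\left[\int_Y^\tau f(O^W_t)\,dt\right]\le\mathbb E[u_f(O_Y^W)]-\mathbb E[u_f(O^W_\tau)]\le\langle\rho_W,u_f\rangle,$$
with equality for $\tau=\tau_v$. Hence $\tau_v$ minimizes the cost among admissible times of mean $T(v)$, which is (17). ∎

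## Appendix E: Proof of Theorem 3

By (10) and (11), it suffices to compare
$$K(L)=\inf_{\tau\text{ admissible},\ \mathbb E[\tau]\ge2}\frac{\mathbb E[\int_0^\tau O_t^2\,dt]}{\mathbb E[\tau]}$$
for the two noises.

*Jump noise.* Let $B(x)=2(1-|x|)_+(|x|+\frac13)$. This function is nonnegative, supported on $[-1,1]$, and Lipschitz with constant $8/3$. Also, $B(0)=2/3$. Direct calculation gives
$$\frac{B(x+1)+B(x-1)}2-B(x)=x^2-\frac23-d(x),$$
where
$$d(x)=\begin{cases}0,&|x|\le1,\\ \frac23(3|x|-1)(|x|-1),&1\le|x|\le2,\\ x^2-\frac23,&|x|\ge2.\end{cases}$$
Between jumps, $B(O_t)$ changes at rate at most $8\theta/3$. Compensating the jumps, we obtain for every admissible $\tau$
$$-\frac23\le\mathbb E[B(O_\tau)]-B(0)\le\mathbb E\left[\int_0^\tau\Big(O_t^2-\frac23-d(O_t)+\frac{8\theta}3\Big)dt\right].\tag{27}$$

With probability $e^{-t}t^2/4$, there are exactly two jumps in $[0,t]$ and they have the same sign. For $t\le1/10$, this event implies $|O_t|\ge2e^{-\theta/10}\ge1.98$, and hence $d(O_t)\ge3$. Since $\tau\ge1/10$ and $d\ge0$,
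$$\mathbb E\left[\int_0^\tau d(O_t)\,dt\right]\ge3e^{-0.1}\,\frac{10^{-3}}{12}>2\times10^{-4}.$$
Substituting this into (27) and using $\mathbb E[\tau]\ge2$, we get
$$K(L)\ge\frac13+10^{-4}-\frac{8\theta}3.\tag{28}$$

*Brownian noise.* Take $\tau=\tau_v$ with $v=\sqrt2$, and write $O$ for $O^W$. Itô's formula for $x^2$ and $x^4$ gives
$$\mathbb E[O_\tau^2]=\mathbb E[\tau]-2\theta\,\mathbb E\int_0^\tau O_t^2dt,\qquad\mathbb E[O_\tau^4]=6\,\mathbb E\int_0^\tau O_t^2dt-4\theta\,\mathbb E\int_0^\tau O_t^4dt.$$
The first identity shows that $\mathbb E[\tau]\ge2$. We have $\mathbb E[O_t^4]\le4$ for $t\le1/10$, and $O_t^4\le4$ for $1/10\le t<\tau$. Hence $\mathbb E\int_0^\tau O_t^4dt\le4\,\mathbb E[\tau]$.

Since $O_{1/10}$ is centered Gaussian with variance at most $1/10$,
$$\mathbb E[O_\tau^4]=\mathbb E\big[\max\{4,O_{1/10}^4\}\big]\le4+\frac{\mathbb E[O_{1/10}^{20}]}{4^4}\le4+\frac{19!!}{256\times10^{10}}<4+3\times10^{-4}.$$
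The second identity now yields
$$K(W)\le\frac13+2.5\times10^{-5}+\frac{8\theta}3.\tag{29}$$
By (28) and (29), $K(L)-K(W)\ge7.5\times10^{-5}-16\theta/3$, which is positive for $\theta\le10^{-5}$. ∎
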